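# Limits of Stochastic Graph Pruning: Exact Minimax Variance for Prefix Sampling and a 1.3× Cost Guarantee in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic pruning lowers the cost of direct preference optimization (DPO) at the price of gradient bias or noise. We ask how much of this error is necessary. In our model, the gradient is a sum of norm-bounded terms, and a term is seen only after the operations it depends on have been executed. When the dimension is at least the number of operations, one convex program lower-bounds the worst-case variance of every unbiased adaptive rule at a given expected cost. The same bound holds asymptotically for biased rules on large batches.

For response prefixes, the bound for unbiased rules is exact at every length, budget, and dimension. The optimal rule reweights only the last executed token. On long responses with equal token bounds and costs, skipping a small fraction $h$ of the tokens costs normalized variance $(1+o(1))h^2$, while inverse-survival weighting costs at least $3h^2$ under every cutoff law. For long, equal-length pairs, the worst-case variance of DPO branch pruning can be reduced by a factor of about $6.6$, and no further, at the same expected backward cost. On arbitrary graphs in high dimension, independent sampling comes within the sharp factor $1.2984\ldots$ of the optimal unbiased cost.

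## 1 Introduction

A DPO step differentiates a logistic comparison of two responses (Rafailov et al., 2023). Wu et al. (2026) prune this step along three axes: scored positions, executed prefixes, and backward branches. They bound the objective change caused by random prefixes and note that the bound is vacuous at their default cutoff. Their single-branch estimator is unbiased but adds noise.

These guarantees describe particular samplers. Another sampler could inspect partial results, decide where to stop, and predict the omitted terms nonlinearly. This leads to our question: *at a given expected cost, what is the smallest gradient error that any pruning rule can guarantee?*

The difficulty is that terms share work. Paying for a late token also pays for every earlier token, and the extra observations may help predict the rest. We construct inputs on which every skipped operation leaves uncertainty proportional to its cost. We then give a sampler that meets the resulting bound with equality.

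Our contributions are:

- a worst-case lower bound for adaptive estimation of a bounded sum on any dependency graph in high dimension, with an asymptotic extension to biased rules (Theorem 1).
- an exactly optimal unbiased rule for prefix execution in every dimension, which determines how far branch pruning can be improved in this model and nearly determines it for sequence pruning near the reference policy (Theorem 2, Proposition 2, Corollary 2).
- a sharp constant for the cost of independent sampling relative to the best unbiased rule, on arbitrary graphs in high dimension (Theorem 3).

## 2 Related Work

**Pruned language-model training.** Wu et al. (2026) average rewards over a random prefix, which changes the objective. Sang et al. (2026), Hwang and Kim (2026), and Zhang et al. (2026) correct random truncation in reinforcement learning and distillation with inverse inclusion probabilities (Horvitz and Thompson, 1952). Oktay et al. (2021) sparsify general backward graphs. Proposition 1 shows that tuning the cutoff cannot make inverse-survival weighting minimax optimal for long responses and small savings.

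**Randomized truncation.** Inverse-survival weighting is the Russian roulette estimator (McLeish, 2011; Rhee and Glynn, 2015). Cui et al. (2018) and Kahalé (2019) optimize its cutoff law. The closest work is Beatson and Adams (2019), who define the general family of linear, non-adaptive prefix estimators. They study its roulette and single-term members under a product of cost and second moment. Our rule is a different member of that family. We minimize the variance added by pruning at each prescribed budget, and we compete against adaptive and nonlinear rules as well. We know of no earlier exact solution to this problem.

**Lower bounds and duality.** Bounding an unbiased sampler through a random population follows Godambe and Joshi (1965). The extension to biased rules uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Recursion (3) is the nested soft-thresholding of Jenatton et al. (2011), and identity (5) is a discrete form of the hazard-rate isometry of Efron and Johnstone (1990). Theorem 3 is in the spirit of the correlation gap of Agrawal et al. (2012). The forms that we need are proved in Appendix B.

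## 3 Limits of Stochastic Graph Pruning

### 3.1 Formulation

A *graph* has a finite set $\mathcal O$ of operations, with costs $c_o>0$ summing to $C$, and finitely many terms $v$. Term $v$ has a bound $b_v>0$ and a nonempty dependency set $A_v\subseteq\mathcal O$. These sets cover $\mathcal O$. An *input* assigns vectors $x_v\in\mathbb R^d$ with $\|x_v\|\le b_v$. The target is $s=\sum_vx_v$.

A *pruning rule* executes operations one at a time and sees $x_v$ once all of $A_v$ has been executed. Its choices and its output $\hat s$ are arbitrary measurable functions of a random seed and the values seen. Its *saving* is the total cost of the operations it skips. The rule is *unbiased* if $\mathbb E\hat s=s$ on every input, and its variance is then $\mathbb E\|\hat s-s\|^2$. Constraints on expected cost or saving must hold on every input.

A *chain* has operations and terms $1,\dots,T$, with $A_t=\{1,\dots,t\}$. It models causal execution of one response. A prompt can be charged to $c_1$, and attention to increasing $c_t$. The *uniform chain* has $b_t=c_t=1/T$.

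For DPO, consider chosen and rejected responses of length $T$. Their token log-ratios satisfy $|u_{w,t}|,|u_{l,t}|\le U$, and the gradients $\phi_{w,t},\phi_{l,t}$ of these log-ratios have norm at most $G$. Following Wu et al., put $\ell(\Delta)=\log(1+e^{-\beta\Delta})$ and

$$
\Delta=\frac1T\sum_t(u_{w,t}-u_{l,t}),\qquad 
\nabla_\theta\ell(\Delta)=\frac{\ell'(\Delta)}T\sum_t(\phi_{w,t}-\phi_{l,t}).\tag{1}
$$

Once $\Delta$ is known, the gradient is a sum over two chains. Every array within these bounds arises from a smooth policy, so the log-ratios place no constraint on the gradients (Appendix B.5).

### 3.2 A Lower Bound for Every Graph

For numbers $y_v\ge0$, with $1/0=\infty$, define

$$
\mu_o(y)=\sum_{v:\,o\in A_v}\frac1{y_v},\qquad S(y)=\sum_o\frac{c_o}{1+\mu_o(y)}.
$$

For $0\le H<C$, let

$$
W(H)=\min\Big\{\sum_vb_v^2y_v:\ S(y)\ge H\Big\}.
$$

The harmonic sum $1/\mu_o(y)$ is concave, and $t/(1+t)$ is concave and increasing. Hence $S$ is concave. It is also continuous, and $S(y)>H$ when all $y_v$ are large. Lagrange duality therefore gives

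$$
W(H)=\max_{\lambda\ge0}\,[\lambda H-J(\lambda)],\qquad 
J(\lambda)=\max_{y\ge0}\Big[\lambda S(y)-\sum_vb_v^2y_v\Big].\tag{2}
$$

**Theorem 1 (Lower bound).** *Let $d\ge|\mathcal O|$. Consider a rule that estimates the total sum over a batch of $m\ge1$ disjoint copies of the graph, with expected total saving at least $mH$.*

*(a) If the rule is unbiased, its variance on some input is at least $mW(H)$.*

*(b) Whether or not it is unbiased, its worst-case mean squared error is at least*
$$
m\,W\big(e^{-2\pi/\sqrt m}H\big).
$$

The rule may move its budget between copies and use one copy to predict another. Part (b) shows that allowing bias weakens the bound by only an $O(m^{-1/2})$ relative change in the saving.

### 3.3 Sequence Pruning

On a chain, a price $\lambda\ge0$ determines

$$
z_0=0,\qquad z_t=\Big(\sqrt{\lambda c_t+z_{t-1}^2}-b_t\Big)_+,\qquad 
\omega_t=\frac{z_t}{b_t},\qquad p_t=\frac{\omega_t}{1+\omega_t}.\tag{3}
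$$

> **Algorithm 1: Last-token reweighting**
>
> 1. Set $M\leftarrow T$.
> 2. While $M>0$ and a fresh coin of bias $p_M$ shows heads, set $M\leftarrow M-1$.
> 3. Execute the prefix of length $M$.
> 4. Return $\hat s=\sum_{t\le M}x_t+\omega_Mx_M$, or $0$ if $M=0$.

The cutoff is drawn before execution. When the terms are token gradients, the output requires one backward pass through a weighted sum of token scores.

**Theorem 2 (Exact frontier).**

*(a) If any two dependency sets are nested or disjoint, some unbiased rule has expected saving at least $H$ and worst-case variance at most $W(H)$. This is optimal when $d\ge|\mathcal O|$.*

*(b) On a disjoint union of chains, the least worst-case variance of an unbiased rule equals $W(H)$ for every $d\ge1$, and*
$$
J(\lambda)=\sum_{\text{chains}}z_T(\lambda)^2.
$$
*For every $H\in[0,C)$, the optimum is attained by running Algorithm 1 independently on each chain with a suitable common $\lambda$.*

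Write $V_T(h)$ for $W(h)$ on the uniform chain. Here $h$ is the expected fraction of tokens skipped.

**Corollary 1 (Long responses).** *For $0<h<1$, we have $V_T(h)\ge h^2+h/T$. As $T\to\infty$, $V_T(h)$ converges to the function $V(h)$ parametrized by $\zeta\in(0,1)$ through*

$$
a=\frac1{-\zeta-\log(1-\zeta)},\qquad h=a\zeta^2-(1-\zeta),\qquad V=a^2\zeta^2-2a(1-\zeta).\tag{4}
$$

*In particular, $V(h)=(1+o(1))h^2$ as $h\to0$.*

Informally, for long responses and small $h$, the rule drops a geometric number of final tokens with mean $hT$. It then counts the last retained token $hT$ extra times. The standard correction is three times noisier in this regime.

**Proposition 1 (Inverse-survival weighting).** *On the uniform chain, take any cutoff law with $\Pr(M=T)>0$ and expected saving $h$. The estimator $\sum_{t\le M}x_t/\Pr(M\ge t)$ has worst-case variance at least $3h^2$.*

Sequence pruning in DPO also truncates the forward pass, so $\ell'(\Delta)$ is unknown. We handle this by applying Algorithm 1 to increments of the loss. Let

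$$
f(i,j)=\ell\Big(\frac1T\sum_{t\le i}u_{w,t}-\frac1T\sum_{t\le j}u_{l,t}\Big),
$$

and let $\partial_1,\partial_2$ denote backward differences in $i,j$. Draw independent cutoffs $M,M'$ by Algorithm 1 for the uniform chain at saving $h$. With $\omega_0=0$, define

$$
\widehat{\mathcal L}=\big(f+\omega_M\partial_1f+\omega_{M'}\partial_2f+\omega_M\omega_{M'}\partial_1\partial_2f\big)(M,M').
$$

**Proposition 2 (Truncated forward passes).** *The loss $\widehat{\mathcal L}$ uses only the two prefixes. It and its gradient are unbiased for the full-response loss and gradient. The gradient variance is at most*

$$
\frac{\beta^2G^2}4\Big[2V_T(h)(1+2\beta U)^2+V_T(h)^2\beta^2U^2(1+\beta U)^2\Big].
$$

*Every unbiased gradient estimator that learns scores and gradients only by executing prefixes, and skips an expected fraction $h$ of the pair's tokens, has worst-case variance at least $\frac{\beta^2G^2}4\cdot2V_T(h)$.*

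The objective is thus unchanged, so the optimality gap that Wu et al. bound by $4\beta U(1-\rho_{\min})$ becomes zero. Here $\rho_{\min}$ is their minimum retained fraction. The variance is optimal at $U=0$ and asymptotically optimal as $\beta U\to0$.

### 3.4 Branch Pruning

Branch pruning completes both forward passes and differentiates one response. For equal lengths, it saves half of the backward cost.

**Corollary 2 (Optimal backward pruning).** *Suppose both responses have length $T$, their log-ratios are known, and backward cost is proportional to prefix length. Among unbiased rules that save half of this cost in expectation, the least worst-case variance is exactly*
$$
2V_T(1/2)\,\ell'(\Delta)^2G^2.
$$
*The single-branch estimator, with its best fixed branch probabilities, has worst-case variance $4\ell'(\Delta)^2G^2$.*

This holds for every $\beta$, $U$, and margin. Theorem 2(b) gives the exact answer for unequal lengths and other prefix costs.

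### 3.5 Composition

Position pruning adds a separate output-head operation for each token. On long responses, this leaves the frontier unchanged.

**Corollary 3 (Position and sequence pruning).** *In the uniform chain, let each term also require its own operation of cost $\chi/T$, with $\chi>0$ fixed. For $0<h<1$, the least worst-case variance of an unbiased rule with total expected cost at most $1-h$ tends to $V(h)$ as $T\to\infty$.*

Output heads and shared prompts produce dependency sets that overlap without nesting. Even then, Theorem 1 is accurate to a small factor in cost. By *independent sampling* we mean keeping each term independently with its own fixed probability and dividing it by that probability. Set

$$
\kappa=\max_{\mu>0}\,(1+1/\mu)(1-e^{-\mu})=1.2984\ldots
$$

**Theorem 3 (Arbitrary graphs).** *Let $d\ge|\mathcal O|$. Suppose some unbiased rule has worst-case variance at most $\sigma^2$ and expected cost at most $B$. Then independent sampling achieves worst-case variance at most $\sigma^2$ at expected cost at most $\kappa B$. No smaller constant works for all graphs.*

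## 4 Comparison at the Default Settings

The default cutoff of Wu et al. retains a uniform fraction in $[1/2,1]$, so $h\to1/4$ on long responses. Their branch estimator has $h=1/2$. Equation (4) gives $V(1/4)\approx0.0635$ at $\zeta\approx0.9918$, and $V(1/2)\approx0.303$ at $\zeta\approx0.8834$.

| Target | Saving | Wu et al. | Inverse survival | Optimal unbiased rule |
|---|---|---|---|---|
| One reward gradient | $1/4$ | bias $0.426$ | $\ge0.1875$ | $0.0635$ |
| Pair gradient, known margin | $1/2$ | $4$ | $\ge1.5$ | $0.606$ |

*Table 1: Worst-case values as $T\to\infty$, with $G=1$. Entries are variances, except for the marked bias (Appendix B.4). The second row is divided by $\ell'(\Delta)^2$, and its inverse-survival entry assumes independent cutoffs.*

The variance of Algorithm 1 depends only on the norms of the terms, so it gains nothing from cancellation between tokens. When cancellation is expected, one can apply it to $K$ equal blocks. By (5) below, the worst-case variance for one response is then $V_K(h)G^2$. For orthogonal token gradients, it is at most $V_K(h)G^2K/T$.

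## 5 Conclusion

For bounded sums under prefix execution, a one-line recursion gives both the optimal unbiased sampler and the inputs that prove it optimal. This fixes the largest worst-case improvement available over branch pruning. It also gives an unbiased form of sequence pruning that is optimal at the reference policy. In high dimension, the same convex program determines the optimal unbiased cost on any graph to within 30%.

## Limitations

The lower bounds treat the policy as a black box. They do not cover methods that predict omitted gradients from the architecture, the text, or earlier steps. The results concern worst-case gradient error, and we report no training experiments. Costs are expectations: Algorithm 1 sometimes executes both responses in full, so it lacks the per-pair memory guarantee of branch pruning. We do not determine the exact optimum for general non-nested graphs, or for truncated forward passes with $U>0$.

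## A Notation

Operations are indexed by $o$, terms by $v$, and chain positions by $t$. The vectors $e_o$ are orthonormal. A *transcript* lists the operations executed and the values seen. In the lower bounds, expectations also cover a random input, so they bound the worst case from below. We may assume that the rule has finite mean squared error.

## B Proofs

### B.1 Proof of Theorem 1

Fix $\lambda\ge0$ and define $\gamma\in\mathbb R^{\mathcal O}$ by $\gamma_o=\sqrt{\lambda c_o}$.

**Lemma 1.** *There are vectors $a_v\in\mathbb R^{\mathcal O}$, supported on $A_v$ and with $\|a_v\|\le b_v$, such that $r=\gamma-\sum_va_v$ satisfies $\|r\|^2\le J(\lambda)$.*

*Proof.* Choose admissible $a_v$ to minimize $\|r\|$, and let $n_v$ be the norm of $r$ restricted to $A_v$. By first-order optimality, $a_v$ maximizes $\langle r,\cdot\rangle$ over its ball. Hence $\langle r,a_v\rangle=b_vn_v$. With $N=\sum_vb_vn_v$, this gives $\langle r,\gamma\rangle=\|r\|^2+N$.

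Take $y_v=n_v/b_v$, so that $\sum_vb_v^2y_v=N$. If $r_o\ne0$, then $\mu_o(y)$ is finite and

$$
\frac{\gamma_o^2}{1+\mu_o}\ge2r_o\gamma_o-r_o^2(1+\mu_o).
$$

Moreover, $\sum_{o:r_o\ne0}r_o^2\mu_o=\sum_{v:n_v>0}n_v^2/y_v=N$. Summing over $o$ gives

$$
J(\lambda)\ge\lambda S(y)-N\ge2(\|r\|^2+N)-\|r\|^2-N-N=\|r\|^2.\qquad\square
$$

**The hard input.** Attach a sign $\varepsilon_o^i$ to operation $o$ in copy $i$, and put

$$
x_v^i=\sum_oa_{v,o}\varepsilon_o^ie_o,\qquad D=\sum_{i,o}\gamma_o\varepsilon_o^ie_o.
$$

Then $\|x_v^i\|\le b_v$, and the batch sum is $s=D-\sum_{i,o}r_o\varepsilon_o^ie_o$.

A revealed term depends only on signs of executed operations. Suppose the signs are independent, and condition on the seed, the executed set, and the signs of that set. The skipped signs are then still independent with their original laws.

**Part (a).** Take independent uniform signs. Under this conditioning, $\hat s$ is fixed and the total variance of $D$ is $\lambda$ times the saving. Thus

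$$
\mathbb E\|\hat s-D\|^2\ge\lambda mH.
$$

Unbiasedness makes $\hat s-s$ orthogonal to every function of the signs. Therefore

$$
\mathbb E\|\hat s-s\|^2=\mathbb E\|\hat s-D\|^2-m\|r\|^2\ge m[\lambda H-J(\lambda)].
$$

Choosing the maximizing $\lambda$ in (2) proves (a).

**Part (b).** Draw independent $\eta_o$ with density $q(\eta)=\tau^{-1}\cos^2(\pi\eta/(2\tau))$ on $[-\tau,\tau]$. This density has $\int q'^2/q=\pi^2/\tau^2$. Given $\eta$, draw the signs independently with $\Pr(\varepsilon_o^i=\pm1)=e^{\pm\eta_o}/(2\cosh\eta_o)$. Define

$$
Z_o=\sum_i(\varepsilon_o^i-\tanh\eta_o)+\frac{q'(\eta_o)}{q(\eta_o)},\qquad R=\sum_or_oZ_oe_o.
$$

The variable $Z_o$ is the derivative in $\eta_o$ of the log joint density. Since $q(\pm\tau)=0$, its conditional mean given all signs is zero. The error $\hat s-s$ depends only on the signs and the independent seed, so it is orthogonal to $R$. The two parts of $Z_o$ are uncorrelated, so $\mathbb EZ_o^2\le m':=m+\pi^2/\tau^2$.

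The vector $s+R$ equals $D$ plus a function of $\eta$. Condition on $\eta$ as well as on the seed and the executed operations with their signs. Each skipped sign then has variance at least $\cosh^{-2}\tau$. It follows that

$$
\mathbb E\|\hat s-s\|^2+m'J(\lambda)\ \ge\ \mathbb E\|\hat s-s-R\|^2\ \ge\ \frac{\lambda mH}{\cosh^2\tau}.
$$

By (2), the worst-case error is at least $m'\,W\big(mH/(m'\cosh^2\tau)\big)$. Taking $\tau^2=\pi/\sqrt m$ gives

$$
\frac{m}{m'\cosh^2\tau}\ge\exp\Big(-\frac{\pi^2}{m\tau^2}-\tau^2\Big)=e^{-2\pi/\sqrt m}.
$$

Since $m'\ge m$ and $W$ is nonnegative and nondecreasing, (b) follows. $\square$

### B.2 Proof of Theorem 2

**Part (a).** For any $y\ge0$, we build an unbiased rule with variance at most $\sum_vy_v\|x_v\|^2$ that skips each operation $o$ with probability $1/(1+\mu_o(y))$. We use induction on the number of terms. With no terms, the rule executes nothing and returns zero.

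Choose $v$ with $A_v$ maximal. Let $\mathcal N$ contain the other terms whose dependency sets lie in $A_v$. All remaining dependency sets are disjoint from $A_v$, and we treat those terms independently by induction. Put $p=y_v/(1+y_v)$ and estimate $x_v+\sum_{v'\in\mathcal N}x_{v'}$ as follows.

- With probability $1-p$, execute $A_v$ and return this sum plus $y_vx_v$.
- With probability $p$, omit $v$ and apply the inductive rule to $\mathcal N$ with parameters $y_{v'}/p$.

If $y_v=0$, the claim is immediate. Otherwise the mean error is $(1-p)y_vx_v-px_v=0$, and the mean squared error is at most

$$
(1-p)y_v^2\|x_v\|^2+p\Big(\|x_v\|^2+\sum_{\mathcal N}\frac{y_{v'}}p\|x_{v'}\|^2\Big)
=y_v\|x_v\|^2+\sum_{\mathcal N}y_{v'}\|x_{v'}\|^2.
$$

An operation $o\in A_v$ is skipped with probability

$$
\frac p{1+p(\mu_o-1/y_v)}=\frac1{1+\mu_o}.
$$

This completes the induction. Take $y$ optimal for $W(H)$. Optimality of the rule follows from Theorem 1(a).

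**Part (b), upper bound.** Consider one chain. With probability $1-p_T$, Algorithm 1 has error $\omega_Tx_T$. Otherwise its error is $-x_T$ plus its error on the first $T-1$ terms. By induction, it is unbiased and

$$
\mathbb E\|\hat s-s\|^2=\sum_ty_t\|x_t\|^2,\qquad y_t=\omega_t\prod_{j>t}p_j.\tag{5}
$$

It skips operation $o$ with probability $\prod_{j\ge o}p_j$. This equals $1/(1+\mu_o(y))$: both vanish if some $p_j$ with $j\ge o$ is zero, and otherwise the sum of

$$
\frac1{y_t}=\prod_{j\ge t}p_j^{-1}-\prod_{j>t}p_j^{-1}
$$

over $t\ge o$ telescopes. The expected saving is therefore $S(y)$.

Let $H_t$ and $E_t$ be the expected saving and worst-case variance of the algorithm run on the first $t$ terms. Then

$$
H_t=p_t(c_t+H_{t-1}),\qquad E_t=\omega_tb_t^2+p_tE_{t-1}.
$$

We claim that $\lambda H_t-E_t=z_t^2$. If $z_t=0$, both sides vanish. Otherwise induction and (3) give

$$
\lambda H_t-E_t=p_t(\lambda c_t+z_{t-1}^2)-z_tb_t=z_t(z_t+b_t)-z_tb_t=z_t^2.
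$$

Write $J_0(\lambda)=\sum_{\text{chains}}z_T^2$. Independent runs on the chains have some total expected saving $H(\lambda)$ and worst-case variance $\lambda H(\lambda)-J_0(\lambda)$. In particular, $J\ge J_0$. The function $H(\lambda)$ is continuous, vanishes at $0$, and tends to $C$. It thus takes every value in $[0,C)$.

**Part (b), lower bound.** It suffices to use scalar inputs. Independently on each chain, let $x_t=b_t\varepsilon_t$, where the signs $\varepsilon_0,\dots,\varepsilon_T$ form a Markov chain with

$$
\mathbb E[\varepsilon_t\mid\varepsilon_{t-1}]=\frac{z_{t-1}}{b_t+z_t}\,\varepsilon_{t-1}.
$$

The coefficient lies in $[0,1]$ by (3). Since $z_0=0$, the signs $\varepsilon_1,\dots,\varepsilon_T$ all have mean zero. The variables

$$
\xi_t=(b_t+z_t)\varepsilon_t-z_{t-1}\varepsilon_{t-1}
$$

are martingale differences with conditional variance $(b_t+z_t)^2-z_{t-1}^2\ge\lambda c_t$. Their sum over all chains is

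$$
D=s+\sum_{\text{chains}}z_T\varepsilon_T.
$$

A transcript reveals a prefix of each chain. For a fixed seed, the transcript occurs exactly when those prefixes take the recorded values. Given the seed and transcript, the chains therefore continue independently with their original transitions. If operation $t$ is skipped, term $t$ is unrevealed. The conditional variance of $D$ is thus at least $\lambda$ times the saving. As in Theorem 1(a), every unbiased rule with expected saving at least $H$ satisfies

$$
\mathbb E(\hat s-s)^2=\mathbb E(\hat s-D)^2-J_0(\lambda)\ge\lambda H-J_0(\lambda).
$$

Applying this to the rule of part (a) gives $\sum_vb_v^2y_v\ge\lambda S(y)-J_0(\lambda)$ for every $y$. Hence $J=J_0$. By (2), the lower bound is $W(H)$, and Algorithm 1 attains it when $H(\lambda)=H$. $\square$

### B.3 Proof of Corollary 1

Fix $\lambda=2a>0$ and take $T>1/\lambda$. Then $z_t>0$ for $t\ge1$, and (3) becomes

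$$
z_t^2-z_{t-1}^2=\frac2T(a_T-z_t),\qquad a_T=a-\frac1{2T}.
$$

The map $z_{t-1}\mapsto z_t$ is increasing and fixes $a_T$, so $z_t\le a_T$. Choosing $\lambda=2h+1/T$ in (2) gives $V_T(h)\ge h^2+h/T$.

Now interpolate the points $(t/T,z_t^2)$ linearly. The interpolants are $2a$-Lipschitz. Every subsequential uniform limit solves

$$
F'=2(a-\sqrt F),\qquad F(0)=0.
$$

The right side is nonincreasing in $F$, so the solution is unique. Substituting $F=a^2\zeta^2$ shows that the value $\zeta$ is reached at time $a(-\zeta-\log(1-\zeta))$. By Arzelà–Ascoli, $z_T^2\to J_\infty(\lambda):=a^2\zeta^2$, with $a$ and $\zeta$ related as in (4).

Implicit differentiation gives $d\zeta/da=-(1-\zeta)/(a^2\zeta)$, and hence

$$
J_\infty'(\lambda)=a\zeta^2-(1-\zeta).
$$

This tends to $0$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$. The maximizers of $\lambda h-J_\infty(\lambda)$ therefore lie in a compact subset of $(0,\infty)$. The functions $\lambda h-z_T^2$ are concave by (2) and converge pointwise, so they converge locally uniformly and their maxima converge. The limiting maximum is $2ah-a^2\zeta^2$ at $J_\infty'(\lambda)=h$, which is (4).

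Finally, $J_\infty$ is convex, vanishes at $0$, and is positive elsewhere. Thus $h\to0$ forces $a\to0$. Since $1-\zeta\le e^{-1/a}$, we obtain $h\sim a$ and $V\sim a^2$. $\square$

### B.4 Proof of Proposition 1 and the Bias in Table 1

Take $x_t=1/T$ and write $P_t=\Pr(M\ge t)$. The weights of positions $t\le t'$ have covariance $1/P_t-1$. Define $P(u)=P_t$ for $T-t<Tu\le T-t+1$. The variance is

$$
\sum_t\frac{2(T-t)+1}{T^2}\Big(\frac1{P_t}-1\Big)=\int_0^12u\Big(\frac1{P(u)}-1\Big)du,
$$

and $\int_0^1(1-P(u))\,du=h$. Minimizing over $P\in(0,1]$ shows that

$$
2u(1/P-1)\ge\lambda(1-P)-\big(\sqrt\lambda-\sqrt{2u}\big)_+^2.
$$

The squared term integrates to $\lambda^2/12$ over $u\ge0$. The variance is therefore at least $\lambda h-\lambda^2/12$, which equals $3h^2$ at $\lambda=6h$. $\square$

The prefix mean of Wu et al. gives position $t$ the expected weight $\sum_{j\ge t}\Pr(M=j)/j$. Its worst-case bias is $G$ times the $\ell_1$ distance of these weights from uniform. At their default cutoff, this distance tends to

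$$
\int_0^1\big|-2\log\max(u,\tfrac12)-1\big|\,du=4e^{-1/2}-2\approx0.426.
$$

### B.5 Proofs of Proposition 2 and Corollary 2

**Realizing the inputs.** Use the vocabulary $\{0,1,2\}$, chosen response $1\cdots1$, and rejected response $2\cdots2$. Let the reference give each target token probability $e^{-U}/3$. To prescribe log-ratio $u$ and gradient $\phi$ at $\theta_0$, let the policy give that token probability

$$
\tfrac13\exp\big(-U+u+\langle\phi,\theta-\theta_0\rangle\big).
$$

Each context has at most two target tokens, so their total mass is below one near $\theta_0$. Both models spread the remaining mass over the other tokens.

**Corollary 2.** By (1), the gradient is a sum over two uniform chains, scaled by $|\ell'(\Delta)|G$. Theorem 2(b) and (2) give the optimal value.

With branch probabilities $q_w,q_l$, the single-branch estimator has variance at most $(1/q_w+1/q_l)\ell'(\Delta)^2G^2$. Equality holds when all token gradients equal one vector of norm $G$. The smallest value of $1/q_w+1/q_l$ is $4$. $\square$

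**Proposition 2.** For the lower bound, set all log-ratios to zero. Then $\ell'(\Delta)=-\beta/2$, and Theorem 2(b) applies as above.

For the upper bound, apply Algorithm 1 to the increments of any vector sequence $g(0),\dots,g(T)$. By (5), the estimate $g(M)+\omega_M\partial g(M)$ has mean $g(T)$ and variance $\sum_ty_t\|\partial g(t)\|^2$. Here $\sum_ty_t=T^2V_T(h)$.

Using this in each of the two variables proves unbiasedness. For $g=\nabla_\theta f$, the law of total variance gives the gradient variance as

$$
\sum_iy_i\|\partial_1g(i,T)\|^2+\sum_jy_j\|\partial_2g(T,j)\|^2+\sum_{i,j}y_iy_j\|\partial_1\partial_2g(i,j)\|^2.
$$

Write $g=\ell'(\delta)\Gamma$, where $\delta$ is the argument of $\ell$ in $f$ and $\Gamma=\nabla_\theta\delta$. Interpolate $\delta$ and $\Gamma$ linearly in $i/T$ and $j/T$. Their norms are at most $2U$ and $2G$. Their first partial derivatives have norms at most $U$ and $G$, and their mixed derivatives vanish. Also,

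$$
|\ell''|\le\beta^2/4,\qquad|\ell'''|\le\beta^3/4,\qquad|\ell'(\delta)|\le\tfrac\beta2(1+\beta U).
$$

The product rule, integrated over a grid edge or cell, yields

$$
T\|\partial_1g\|,\ T\|\partial_2g\|\le\frac{\beta G}2(1+2\beta U),\qquad 
T^2\|\partial_1\partial_2g\|\le\frac{\beta G}2\,\beta U(1+\beta U).
$$

Substituting these into the variance formula proves the bound. $\square$

### B.6 Proofs of Corollary 3 and Theorem 3

**Corollary 3.** Making the head operations free turns any admissible rule into a chain rule with expected saving at least $h$. Its worst-case variance is therefore at least $V_T(h)$.

Conversely, fix $0<\epsilon<1-h$ and draw $M$ by Algorithm 1 at saving $h+\epsilon$. Let $I_t$ be independent Bernoulli variables of mean $T^{-1/2}$, and return

$$
\sqrt T\sum_{t\le M}I_tx_t+\omega_Mx_M.
$$

Given $M$, its mean is the output of Algorithm 1 and its variance is at most $T^{-1/2}$. The expected head cost is at most $\chi(\sqrt T+1)/T$, which is below $\epsilon$ for large $T$. The rule is then admissible and has variance at most $V_T(h+\epsilon)+T^{-1/2}$. Let $T\to\infty$ and then $\epsilon\to0$. The limit $V$ is convex, hence continuous on $(0,1)$. $\square$

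**Theorem 3.** An unbiased rule has positive cost, so we may assume $0<B\le C$. Theorem 1(a) gives $W(C-B)\le\sigma^2$. Take $y$ optimal for $W(C-B)$, and keep term $v$ independently with probability $1/(1+y_v)$. The variance is $\sum_vy_v\|x_v\|^2\le\sigma^2$.

Operation $o$ is executed with probability

$$
1-\prod_{v:\,o\in A_v}\frac1{1+1/y_v}\ \le\ 1-e^{-\mu_o}\ \le\ \kappa\Big(1-\frac1{1+\mu_o}\Big).
$$

The expected cost is thus at most $\kappa(C-S(y))\le\kappa B$.

For sharpness, take one operation of cost $1$, shared by $n$ terms with $b_v=1/n$. Executing it with probability $\mu/(1+\mu)$ and rescaling the sum gives worst-case variance $1/\mu$.

Independent sampling with probabilities $1/(1+y_v)$ has worst-case variance $n^{-2}\sum_vy_v$. To match $1/\mu$, it needs the average of the $y_v$ to be at most $n/\mu$. The function $\log(y/(1+y))$ is concave and increasing, so the operation is skipped with probability at most $(1+\mu/n)^{-n}$. The ratio of the two costs is therefore at least

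$$
(1+1/\mu)\big(1-(1+\mu/n)^{-n}\big).
$$

At the maximizing $\mu$, this tends to $\kappa$ as $n\to\infty$. $\square$
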